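\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\UFA}{UFA}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\F}{\mathbb F_2}

\begin{document}
\title{The VC-dimension of unambiguous automata\\ for words of equal length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $\UFA_b(q)$ for the class of languages over $b\ge2$ letters that have an unambiguous automaton with $q$ states.
We prove that the VC dimension of this class and the binary logarithm of its cardinality are both asymptotic to $(b-1)q^2/4$.
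So is the largest number of transitions in a trim unambiguous automaton with $q$ states.

Next, we restrict the class to $B_n=\{0,1\}^n$ and show that
\[
	\dim_{\VC}(\UFA_2(q)\cap B_n)=(1+o(1))\min(2^n,\,q^2/4)
\]
as $q\to\infty$, uniformly in $n$.
Every subset of $B_n$ is a slice of the language of an unambiguous automaton with $(2+o(1))\sqrt{2^n}$ states, and almost every subset needs that many.

Finally, we show that the count of languages fails once two accepting paths per word are allowed.
\end{abstract}

\section{Introduction}

In this article we ask how many words of equal length can be shattered by $q$-state automata \emph{without ambiguity}, and we find the answer asymptotically.

The question comes from a construction of Kjos-Hanssen, Felix, Kim, Lamb and Takahashi \cite{KFKLT}.
They take an unambiguous automaton of Gruber and Holzer \cite{GH}, which consists of two trees, and fold one tree onto the other, following an idea of Hyde and Kjos-Hanssen \cite{HK}.
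For suitable $n$ the resulting automata shatter about $q^2/4$ binary words of length $n$, and about $q^2/2$ if $n$ is odd.
A word of length $n$ still has at most one accepting path after folding, but words of other lengths may have many.
We shall see that $q^2/4$ is exactly the asymptotic limit of what can be done without such ambiguity.

The VC dimensions of deterministic and of arbitrary nondeterministic automata were studied by Ishigami and Tani \cite{IT93,IT97}, and the numbers of languages they accept by Domaratzki, Kisman and Shallit \cite{DKS}.
We know of no such study for unambiguous automata. Remark~\ref{rem:earlier} records the bounds that follow from earlier work.

\subsection{Dimension}

Our notation follows \cite{KFKLT}.

\begin{definition}
For a family of sets $\mathcal H$ and a set $S$, put $\mathcal H\cap S=\{H\cap S\mid H\in\mathcal H\}$.
If this is the whole power set of $S$, then $\mathcal H$ \emph{shatters} $S$.
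The largest size of a shattered set is the \emph{VC dimension} $\dim_{\VC}(\mathcal H)$.
\end{definition}

It is immediate that
\begin{equation}\label{eq:trivial}
	\dim_{\VC}(\mathcal H\cap S)\le\dim_{\VC}(\mathcal H)\le\log_2\abs{\mathcal H}.
\end{equation}

\subsection{Automata}

We write $[k]=\{0,\dots,k-1\}$ and $B_n=[2]^n$, and $\lambda$ is the empty word.
The alphabet is $[b]$, where $b\ge2$ is fixed. Constants in $O$-notation depend on $b$ only.

\begin{definition}
An \emph{automaton} $M$ consists of a finite set of states $Q$, sets $Q_0,F\subseteq Q$ of initial and final states, and a set of transitions $\Delta\subseteq Q\times[b]\times Q$.
A path from $Q_0$ to $F$ is \emph{accepting}, and $L(M)$ is the set of labels of accepting paths.
We call $M$
\begin{itemize}
	\item \emph{unambiguous} if each word labels at most one accepting path;
	\item \emph{diamond-free} if for all $p,r\in Q$, each word labels at most one path from $p$ to $r$;
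	\item \emph{trim} if each state lies on an accepting path.
\end{itemize}
The languages of unambiguous automata with at most $q$ states form the class $\UFA_b(q)$.
Requiring $\abs{Q_0}=\abs F=1$ gives the subclass $\UFA'_b(q)$.
\end{definition}

Let $\alpha\in\F^Q$ be the characteristic row vector of $Q_0$, let $\omega$ be the characteristic column vector of $F$, and let $M_a$ be the adjacency matrix of the $a$-transitions. Then
\[
	f_M(a_1\dots a_n)=\alpha M_{a_1}\cdots M_{a_n}\omega\in\F
\]
is the parity of the number of accepting paths labeled $a_1\dots a_n$.
Such linear representations are due to Sch\"utzenberger \cite{Sch}, and counting paths is a standard way to study unambiguous automata \cite{SH}.

\begin{lemma}\label{lem:normal}
Each $L\in\UFA_b(q)$ has characteristic function $f_M$ for some diamond-free automaton $M$ with state set $[q]$.
\end{lemma}
\begin{proof}
Take an unambiguous automaton for $L$, add isolated states until there are $q$, and delete the transitions that lie on no accepting path.
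Two distinct paths with the same label and endpoints would now extend to two accepting paths with the same label.
Since each word has zero or one accepting paths, $f_M$ is the characteristic function of $L$.
\end{proof}

\section{Main results}

The automaton of Gruber and Holzer \cite{GH} reads the first half of a word in a tree of prefixes, guesses the second half, and checks the guess in a tree of suffixes.
We use a more flexible version, in which neither part has to be a tree and the moment of guessing may depend on the word.

\begin{definition}\label{def:join}
Let $D$ be an automaton with one initial state, in which each state has at most one outgoing transition for each letter.
An \emph{exit} of $D$ is a pair $(p,a)$ such that $p$ has no outgoing $a$-transition.
Let $D'$ be a disjoint automaton with one final state, in which each state has at most one incoming transition for each letter.

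A \emph{cell} is a triple $(p,a,r)$ where $(p,a)$ is an exit of $D$ and $r$ is a state of $D'$.
A word \emph{has} this cell if it can be written as $uav$, where $u$ leads from the initial state to $p$ in $D$, and $v$ leads from $r$ to the final state in $D'$.
\end{definition}

\begin{lemma}\label{lem:join}
Each word has at most one cell.
If $D$ and $D'$ together have at most $q$ states, then any set of words having pairwise distinct cells is shattered by $\UFA'_b(q)$.
\end{lemma}
\begin{proof}
In a factorization $w=uav$ as above, $ua$ is the shortest prefix of $w$ that $D$ cannot read.
This determines $u$, $a$, $v$ and the path in $D$.
Reading $v$ backward from the final state determines the path in $D'$, and hence $r$.

Given a set $E$ of cells, add its members as transitions to the union of $D$ and $D'$.
Use only the initial state of $D$ and the final state of $D'$.
An accepting path contains exactly one transition from $E$.
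So a word has one accepting path if it has a cell in $E$, and none otherwise.
The automaton is therefore unambiguous, and varying $E$ gives every subset of the given set of words.
\end{proof}

The upper bound will say that nothing is much better than Definition~\ref{def:join}. There are two steps.
First we show that nearly all transitions of a diamond-free automaton run from a set $X$ to a disjoint set $Y$, which accounts for the factor $1/4$.
Then a change of basis reduces the $b\abs X\abs Y$ bits describing those transitions to about $(b-1)\abs X\abs Y$.
The second step loses something for each way of entering $X$ or leaving $Y$, so the first step must keep track of these.

\begin{definition}
For $X\subseteq Q$, let $\inn(X)$ be the number of pairs $(p,a)$ with $p\notin X$ such that some $a$-transition goes from $p$ into $X$.
For $Y\subseteq Q$, let $\out(Y)$ be the number of pairs $(a,r)$ with $r\notin Y$ such that some $a$-transition goes from $Y$ to $r$.
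\end{definition}

\begin{lemma}\label{lem:heavy}
Let $M$ be diamond-free with $q$ states, and let $\theta\ge1$.
Let $P$ be the set of states with at least $\theta$ outgoing transitions, and $R$ the set of states with at least $\theta$ incoming transitions.
Then each word $v$, including $v=\lambda$, labels at most $(bq/\theta)^2$ paths from $R$ to $P$.
\end{lemma}
\begin{proof}
Each such path can be extended by one transition at each end in at least $\theta^2$ ways, and different paths have different extensions.
As $M$ is diamond-free, an extension is determined by its two endpoints and its first and last letters.
So there are at most $b^2q^2$ extensions in all.
\end{proof}

\begin{lemma}\label{lem:split}
Every diamond-free automaton with $q$ states has disjoint sets of states $X$ and $Y$ such that
\begin{enumerate}
	\item[(i)] only $O(q^{9/5})$ transitions lie outside $X\times[b]\times Y$, and
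	\item[(ii)] $(b-1)(\abs X+\abs Y)+\inn(X)+\out(Y)\le(b-1)q+O(q^{4/5})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=q^{4/5}$ and $k=\lceil q^{1/5}\rceil$, and take $P$ and $R$ from Lemma~\ref{lem:heavy}. Define
\begin{align*}
	X_i&=\{p\mid 0^t\text{ leads from $p$ to a state of $P$ for some }0\le t\le i\},\\
	Y_j&=\{r\mid 0^t\text{ leads from a state of $R$ to $r$ for some }0\le t\le j\}.
\end{align*}
These are increasing chains of subsets of $Q$, so we can fix $i,j\in[k]$ with
\[
	\abs{X_{i+1}\setminus X_i}\le q/k,\qquad \abs{Y_{j+1}\setminus Y_j}\le q/k.
\]
Let $X^+$ consist of $X_i$ and all states with a transition into $X_i$.
Let $Y^+$ consist of $Y_j$ and all states with a transition from $Y_j$. Put
\[
	Z=X^+\cap Y^+,\qquad X=X_i\setminus Z,\qquad Y=Y_j\setminus Z.
\]
Then $X$ and $Y$ are disjoint.

\emph{The size of $Z$.}
A state of $X^+$ reaches $P$ by a word $v$ that is empty or of the form $a0^t$ with $t<k$.
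A state of $Y^+$ is reached from $R$ by a word $u$ that is empty or of the form $0^ta$ with $t<k$.
For a fixed pair $(u,v)$, distinct states with both properties give distinct paths labeled $uv$ from $R$ to $P$.
By Lemma~\ref{lem:heavy},
\[
	\abs Z\le(bk+1)^2(bq/\theta)^2=O(q^{4/5}).
\]

\emph{Proof of (i).}
We have $P\subseteq X_i$ and $R\subseteq Y_j$.
So a transition outside $X\times[b]\times Y$ starts outside $P$, ends outside $R$, or has an endpoint in $Z$.
There are at most $2q\theta+2bq\abs Z=O(q^{9/5})$ of these.

\emph{Proof of (ii).}
Consider a pair $(p,a)$ counted by $\inn(X_i)$.
If $a=0$ then $p\in X_{i+1}\setminus X_i$. For each of the other $b-1$ letters, $p\in X^+\setminus X_i$. Hence
\[
	(b-1)\abs{X_i}+\inn(X_i)\le(b-1)\abs{X^+}+q/k.
\]
A pair $(p,a)$ counted by $\inn(X)$ is either counted by $\inn(X_i)$ or has $p\in Z$. Therefore
\[
	(b-1)\abs X+\inn(X)\le(b-1)\abs{X^+}+q/k+b\abs Z.
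\]
In the same way,
\[
	(b-1)\abs Y+\out(Y)\le(b-1)\abs{Y^+}+q/k+b\abs Z.
\]
Add the last two inequalities and use $\abs{X^+}+\abs{Y^+}\le q+\abs Z$.
\end{proof}

The next lemma makes no assumption about ambiguity.

\begin{lemma}\label{lem:basis}
Fix $Q$, $Q_0$, $F$, disjoint sets $X,Y\subseteq Q$, and the transitions outside $X\times[b]\times Y$.
These data determine
\[
	x=\abs X,\quad y=\abs Y,\quad g=\inn(X)+1,\quad h=\out(Y)+1.
\]
As the transitions in $X\times[b]\times Y$ vary, at most $2^d$ different functions $f_M$ arise, where
\[
	d=(b-1)xy+hx+gy.
\]
\end{lemma}
\begin{proof}
Let $A_a$, $E_a$ and $C_a$ be the $X\times X$, $X\times Y$ and $Y\times Y$ blocks of $M_a$.
Only the blocks $E_a$ vary. We define three fixed vector spaces.
\begin{itemize}
	\item $U_0$ is spanned by the restrictions to $X$ of $\alpha$ and of the rows $p\notin X$ of the matrices $M_a$.
	\item $V_0$ is spanned by the restrictions to $Y$ of $\omega$ and of the columns $r\notin Y$ of the matrices $M_a$.
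	\item $U$ is the smallest subspace of $\F^X$ that contains $U_0$ and satisfies $UA_a\subseteq U$ for all $a$.
\end{itemize}
Their dimensions are $s_0=\dim U_0\le g$, $t_0=\dim V_0\le h$ and $s=\dim U\le x$.

\emph{Restriction to $U$.}
Suppose that a row vector $\rho\in\F^Q$ has $\rho|_X\in U$. Then
\[
	(\rho M_a)|_X\in(\rho|_X)A_a+U_0\subseteq U,
\]
and $\rho M_a$ depends on $E_a$ only through $(\rho|_X)E_a$.
By induction, starting from $\rho=\alpha$, the function $f_M$ depends only on the $b$ linear maps
\[
	e_a\colon U\to\F^Y,\qquad e_a(\xi)=\xi E_a.
\]
The tuples $(e_a)_{a\in[b]}$ form a vector space $W$ of dimension $bsy$.

\emph{Change of basis.}
Let $K$ be an $X\times Y$ matrix with $U_0K=0$ and $KV_0=0$.
Pad it with zeros to a $Q\times Q$ matrix $\tilde K$.
As $X\cap Y=\emptyset$, the product of any two matrices supported on $X\times Y$ is zero.
In particular $T=1+\tilde K$ is its own inverse over $\F$.
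Also $\alpha T=\alpha$ and $T\omega=\omega$.
Thus replacing every $M_a$ by $TM_aT$ does not change $f_M$.

Since $U_0K=0$, the rows of $M_a\tilde K$ outside $X$ vanish, so $M_a\tilde K$ is $A_aK$ padded with zeros.
Since $KV_0=0$, the columns of $\tilde KM_a$ outside $Y$ vanish, so $\tilde KM_a$ is $KC_a$ padded with zeros.
It follows that $\tilde K(M_a\tilde K)=0$.
Hence $TM_aT$ is just $M_a$ with $E_a$ replaced by
\begin{equation}\label{eq:shift}
	E_a+A_aK+KC_a.
\end{equation}

\emph{Counting.}
Let $V_0^\perp$ be the space of row vectors in $\F^Y$ that annihilate $V_0$.
The linear maps $\kappa\colon U\to V_0^\perp$ that vanish on $U_0$ form a space of dimension $(s-s_0)(y-t_0)$.
Each extends to a linear map $\F^X\to V_0^\perp$, that is, to a matrix $K$ as above.
By \eqref{eq:shift}, $f_M$ is unchanged when we add to $(e_a)_a$ the tuple
\[
	\partial\kappa=\bigl(\xi\mapsto\kappa(\xi A_a)+\kappa(\xi)C_a\bigr)_{a\in[b]}\in W.
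\]
The linear map $\partial$ is injective.
Indeed, if $\partial\kappa=0$, then $\ker\kappa$ is invariant under every $A_a$ and contains $U_0$, so it is all of $U$.

Thus $f_M$ depends only on a coset of the image of $\partial$. That image has codimension
\[
	bsy-(s-s_0)(y-t_0)=(b-1)sy+t_0s+s_0y-s_0t_0\le d.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $q\ge2$ and $n>2\lceil\log_bq\rceil$. Then
\begin{align*}
	(b-1)\lfloor q^2/4\rfloor&\le\dim_{\VC}(\UFA'_b(q)\cap[b]^n)\le\dim_{\VC}(\UFA_b(q))\\
	&\le\log_2\abs{\UFA_b(q)}\le(b-1)q^2/4+O(q^{9/5}\log q).
\end{align*}
\end{theorem}
\begin{proof}
The two middle inequalities follow from \eqref{eq:trivial}.

\emph{Lower bound.}
Let $x=\lfloor q/2\rfloor$, $y=\lceil q/2\rceil$ and $m=\lceil\log_bq\rceil$.
Let $D$ have state set $[x]$, initial state $0$, and a transition $(p,a,bp+a)$ whenever $bp+a<x$.
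Its exits correspond to the $(b-1)x$ integers $e=bp+a$ with $x\le e<bx$.
The base-$b$ numeral of $e$, with any number of leading zeros, is a word $ua$ such that $u$ leads from $0$ to $p$.

Let the states of $D'$ be the first $y$ words in the length-lexicographic order.
Let $\lambda$ be final, and include the transition $(av,a,v)$ for each nonempty state $av$.

Each state $v$ of $D'$ has length at most $m$, and each $e$ has at most $m+1$ digits.
Since $n\ge2m+1$, we may write $e$ with exactly $n-\abs v$ digits and append $v$.
This gives $(b-1)xy=(b-1)\lfloor q^2/4\rfloor$ words of length $n$ with distinct cells, and Lemma~\ref{lem:join} applies.

\emph{Upper bound.}
For each $L\in\UFA_b(q)$ choose $M$ by Lemma~\ref{lem:normal}, and then $X$ and $Y$ by Lemma~\ref{lem:split}.
Record $Q_0$, $F$, $X$, $Y$ and the transitions outside $X\times[b]\times Y$.
By Lemma~\ref{lem:split}(i), the number of records that occur is at most
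\[
	16^q\,(bq^2+1)^{O(q^{9/5})}=2^{O(q^{9/5}\log q)}.
\]
By Lemma~\ref{lem:basis}, at most $2^d$ languages share a record. In the notation of that lemma,
\begin{align*}
	d&\le\frac{\bigl((b-1)x+g\bigr)\bigl((b-1)y+h\bigr)}{b-1}&&\\
	&\le\frac{\bigl((b-1)(x+y)+g+h\bigr)^2}{4(b-1)}&&\text{(by the AM--GM inequality)}\\
	&\le(b-1)q^2/4+O(q^{9/5})&&\text{(by Lemma~\ref{lem:split}(ii)).}\qedhere
\end{align*}
\end{proof}

The corresponding results for the two neighboring models are as follows.

\begin{theorem}[Ishigami and Tani \cite{IT93,IT97}]
Over $b$ letters, the VC dimension of $q$-state deterministic automata is $(b-1+o(1))q\log_2q$.
That of $q$-state nondeterministic automata lies between $(b-1)q^2$ and $bq^2$.
\end{theorem}

So forbidding ambiguity divides the VC dimension by at least $4-o(1)$.

\begin{remark}\label{rem:earlier}
For $b=2$ and odd $n$, the Gruber--Holzer automata are unambiguous and have $q=2\sqrt2\sqrt{2^n}-2$ states.
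They shatter about $q^2/4$ words of length at most $n$, but only about $q^2/8$ words of equal length.

In the other direction, a linear representation of dimension $q$ has $(b-1)q^2+O(q)$ parameters up to change of basis; see Reineke \cite{Rei} for a precise form of this count.
Applied over $\F$ it gives an upper bound four times too large.
Lemma~\ref{lem:basis} adapts that idea to a single block of the transition matrices.
\end{remark}

Theorem~\ref{thm:main} also settles, asymptotically, an extremal problem about a single automaton.

\begin{theorem}\label{thm:transitions}
The largest number of transitions in a trim unambiguous automaton with $q$ states over $b$ letters is $(b-1)q^2/4+O(q^{9/5}\log q)$.
\end{theorem}
\begin{proof}
For the lower bound, take $D$ and $D'$ from the proof of Theorem~\ref{thm:main} and add all cells as transitions.
Every state of $D$ is reachable from $0$, and reaches an exit by reading the letter $1$ repeatedly.
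Every state of $D'$ reaches $\lambda$. So the automaton is trim.

Conversely, let $M$ be trim and unambiguous.
For each non-initial state select the last transition of a shortest path to it from $Q_0$.
For each non-final state select the first transition of a shortest path from it to $F$.
The set $\Delta_0$ of selected transitions has size at most $2q$, and it connects $Q_0$ to every state and every state to $F$.

For $e\in\Delta\setminus\Delta_0$, let $w_e$ label an accepting path that uses $e$ and otherwise only $\Delta_0$.
This is the only accepting path of $w_e$ in $M$.
So for $E\subseteq\Delta\setminus\Delta_0$, the unambiguous automaton with transitions $\Delta_0\cup E$ accepts $w_e$ if and only if $e\in E$.
The words $w_e$ are therefore distinct and shattered, whence $\abs\Delta\le\dim_{\VC}(\UFA_b(q))+2q$.
\end{proof}

The closest result we know is due to Wu \cite{Wu}: if a $q\times q$ matrix and its square both have entries in $\{0,1\}$, then the largest possible number of ones in the matrix is $q^2/4+O(q)$.
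Applied to each letter separately, this gives the constant $b/4$ in place of $(b-1)/4$.

\section{Decreasing the word length}

From now on $b=2$. Theorem~\ref{thm:main} requires $2^n$ to be somewhat larger than $q^2$.
To reach $2^n\approx q^2/4$, we need $D$ and $D'$ to be of nearly equal size, and the cells to correspond almost bijectively to the words of length $n$.
We achieve this by imitating the long multiplication of two binary numbers.

We use Kraft's theorem \cite{BPR} in the following form.
If nonnegative integers $\ell_1,\dots,\ell_N$ satisfy $\sum_i2^{-\ell_i}=1$, then they are the lengths of the words of a binary prefix code.
Those words are the leaves of a full binary tree, so they have $N-1$ proper prefixes in total.

\begin{lemma}\label{lem:multiply}
Let $n$, $x$ and $y$ be positive integers with $x$ even. Then
\[
	\dim_{\VC}(\UFA'_2(x+y+n^2)\cap B_n)\ge\min(2^n,xy).
\]
\end{lemma}
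\begin{proof}
We may replace $x$ by $\min(x,2^n)$, and then $y$ by $\min(y,\lceil2^n/x\rceil)$, without changing $\mu=\min(2^n,xy)$.
So assume $xy<2^{n+1}$. Write
\[
	x=\sum_{i\in I}2^i,\qquad y=\sum_{j\in J}2^j.
\]
Then $i\ge1$ and $i+j\le n$ for all $i\in I$ and $j\in J$. In particular $\abs I+\abs J\le n+1$.

There is a set $G\subseteq I\times J$ with $\sum_{(i,j)\in G}2^{i+j}=\mu$.
If $xy\le2^n$, take $G=I\times J$.
Otherwise, add up the terms $2^{i+j}$ in nonincreasing order.
Each partial sum is a multiple of the next term, and so is $2^n$. Hence some partial sum equals $2^n$.

Apply Kraft's theorem to the lengths $n-i-j$ for $(i,j)\in G$, together with one length $n-t$ for each term $2^t$ in the binary expansion of $2^n-\mu$.
Discard the at most $n$ code words of the second kind.
What remains is a prefix code $\{c_{ij}\mid(i,j)\in G\}$ with $\abs{c_{ij}}=n-i-j$. The number of its proper prefixes is at most
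\[
	\abs I\abs J+n-1\le(n+1)^2/4+n-1\le n^2.
\]

\emph{Construction of $D$.}
The states are the proper prefixes of the code words, and the pairs $(i,z)$ with $i\in I$, $z\in[2]^*$ and $\abs z<i$.
We regard each $c_{ij}$ as another name for the state $(i,\lambda)$, so that $D$ forgets $j$.
The initial state is $\lambda$.
On the letter $a$, a proper prefix $u$ goes to $ua$ if $ua$ is a prefix of a code word, and $(i,z)$ goes to $(i,za)$ if $\abs{za}<i$.
There are fewer than $n^2+x$ states, and $((i,z),a)$ is an exit whenever $\abs z=i-1$.

\emph{Construction of $D'$.}
The state set is $Y=\bigcup_{j\in J}B_j$, which has $y$ elements.
Let $m=\max J$. Fewer than $2^m$ words of length at most $m$ lie outside $Y$.
So we can choose a map $\pi\colon[2]^{\le m}\to Y$ that fixes $Y$ pointwise and sends the other words injectively into $B_m$.
The final state is $\pi(\lambda)$, and the transitions are
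\[
	(\pi(av),a,\pi(v))\qquad\text{for }a\in[2],\ \abs v<m.
\]
Since $\pi$ is injective on words of length less than $m$, each state has at most one incoming transition for each letter.
By induction, every $v\in[2]^{\le m}$ leads from $\pi(v)$ to the final state.

\emph{The shattered set.}
Let
\[
	S=\{c_{ij}zav\mid(i,j)\in G,\ z\in B_{i-1},\ a\in[2],\ v\in B_j\}\subseteq B_n.
\]
As the $c_{ij}$ form a prefix code, $\abs S=\mu$.
The word $c_{ij}zav$ has the cell $((i,z),a,v)$.
This cell determines $i$, $z$, $a$, $v$ and $j=\abs v$, and hence the word.
Lemma~\ref{lem:join} completes the proof.
\end{proof}

For example, if $n=5$ and $x=y=6$, we can take $c_{22}=0$, $c_{21}=10$ and $c_{12}=11$.
Then $D$ and $D'$ have six states each, and all of $B_5$ is shattered.

\begin{theorem}\label{thm:slices}
There is a constant $c$ such that for all $n\ge1$ and $q\ge2$,
\begin{align*}
	\min\bigl(2^n,\ q^2/4-cq\log^2q\bigr)&\le\dim_{\VC}(\UFA'_2(q)\cap B_n)\\
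	&\le\dim_{\VC}(\UFA_2(q)\cap B_n)\\
	&\le\min\bigl(2^n,\ q^2/4+cq^{9/5}\log q\bigr).
\end{align*}
\end{theorem}
\begin{proof}
The upper bound follows from $\abs{B_n}=2^n$, \eqref{eq:trivial}, and the bound on $\abs{\UFA_2(q)}$ in Theorem~\ref{thm:main}.
That theorem also gives the lower bound if $n>2\lceil\log_2q\rceil$.

Suppose $n\le2\lceil\log_2q\rceil$. By increasing $c$ we may assume that $q$ is large.
Apply Lemma~\ref{lem:multiply} with $x=y=2\lfloor(q-n^2)/4\rfloor=q/2-O(\log^2q)$.
\end{proof}

It is conjectured in \cite{KFKLT} that, for nondeterministic automata, the VC dimension on $B_n$ is nondecreasing in $n$.
By Theorem~\ref{thm:slices}, the unambiguous analogue holds up to a factor $1+o(1)$.

\begin{definition}
For $L\subseteq B_n$, let $\sigma_n(L)$ be the least $q$ such that $L\in\UFA_2(q)\cap B_n$.
\end{definition}

\begin{theorem}\label{thm:shannon}
Let $n\ge1$. Every $L\subseteq B_n$ satisfies $\sigma_n(L)<2\sqrt{2^n}+n^2+3$, and $\sigma_n(L)\le2\sqrt{2^n}-1$ if $n$ is even.
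Conversely, there is a constant $c$ such that the proportion of sets $L\subseteq B_n$ with
\[
	\sigma_n(L)\le2\sqrt{2^n}-cn2^{2n/5}
\]
tends to $0$ as $n\to\infty$.
\end{theorem}
\begin{proof}
For the first bound, use Lemma~\ref{lem:multiply} with $x=2\lceil\sqrt{2^n}/2\rceil$ and $y=\lceil\sqrt{2^n}\rceil$.
If $n=2m$, then $x=y=2^m$ and the prefix code in the proof of that lemma is $\{\lambda\}$.
So $D$ has $2^m-1$ states and $D'$ has $2^m$.

For the converse, let $q=\lfloor2\sqrt{2^n}-cn2^{2n/5}\rfloor$.
For large $n$ we have $q^2/4\le2^n-(c/2)n2^{9n/10}$.
The error term in Theorem~\ref{thm:main} is at most $c'n2^{9n/10}$, with $c'$ independent of $c$.
Taking $c>2c'$ gives $\abs{\UFA_2(q)}=o(2^{2^n})$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
	Construction & unambiguous & $n$ even & $n$ odd\\ \hline
	Two trees \cite{GH} & yes & $3$ & $2\sqrt2$\\
	Folded tree \cite{KFKLT} & no & $2$ & $\sqrt2$\\
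	Theorem~\ref{thm:shannon} & yes & $2$ & $2$
\end{tabular}
\caption{The coefficient of $\sqrt{2^n}$ in the number of states used to shatter $B_n$.
The first row is as corrected in \cite{KFKLT}. The last row is optimal among unambiguous automata.}\label{tab:states}
\end{table}

Table~\ref{tab:states} shows what the ambiguity of the folded automaton contributes.
For even $n$, an unambiguous automaton matches its number of states exactly.
For odd $n$, insisting on unambiguity costs a factor of at least $\sqrt2-o(1)$ for almost every $L$.

\begin{remark}
Theorem~\ref{thm:slices} does not extend to all alphabets with the value $\min(b^n,(b-1)q^2/4)$.
An automaton whose slice of length $2m$ is $\{ww\mid w\in[b]^m\}$ needs $b^m$ states, because accepting paths of different words must have different midpoints.
For $b\ge6$ this exceeds the predicted threshold $2b^m/\sqrt{b-1}$ by a constant factor.
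\end{remark}

\section{Increasing the ambiguity}

The counting in Lemma~\ref{lem:heavy} tolerates any bounded number of accepting paths per word, so one might expect the same of Theorem~\ref{thm:main}.
However, two paths already cancel over $\F$, and the bound on the number of languages then fails.

\begin{proposition}\label{prop:two}
Binary automata with $q$ states and at most two accepting paths per word accept at least $10^{q^2/12-O(q)}$ different languages.
For large $q$ this exceeds $2^{0.276q^2}$.
\end{proposition}
\begin{proof}
Let $q\ge6$, $t=\lfloor q/6\rfloor$ and $y=q-3t-1$.
Take states $s_i$ for $i\in[2t]$, $p_l$ for $l\in[t]$, and $r_j$ for $j\in[y+1]$.
Let $s_0$ be initial and $r_0$ final. Whenever the indices are in range and $a\in[2]$, include the transitions
\[
	(s_i,0,s_{i+1}),\qquad(s_i,1,p_{\lfloor i/2\rfloor}),\qquad(r_{j+1},a,r_j).
\]
The transitions $(s_i,1,r_{j+1})$ and $(p_l,a,r_j)$ with $j\in[y]$ are optional.

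Every accepted word has the form $0^i1av$ with $j=\abs v<y$.
It has one accepting path for each of the two transitions $(s_i,1,r_{j+1})$ and $(p_{\lfloor i/2\rfloor},a,r_j)$ that is present, and no others.

Fix $l\in[t]$ and $j\in[y]$.
The pairs $(i,a)\in\{2l,2l+1\}\times[2]$ for which $0^i1a0^j$ is rejected can be made to form any product of two subsets.
There are $3\cdot3+1=10$ such products.
Different pairs $(l,j)$ involve disjoint sets of optional transitions, so we obtain $10^{ty}$ languages.
\end{proof}

We do not know whether a second accepting path also raises the leading constant of the VC dimension.
The true order of the error term in Theorem~\ref{thm:main} is open as well.

\end{document}
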